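# Fast Rates for Learning Representations in Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

An independence test can be learned by choosing, on training data, the kernel or critic whose statistic has the largest signal-to-noise ratio (SNR). Xu, Liu and Sutherland justified this with a uniform convergence theorem, which bounds the SNR lost by training on $n$ samples by $\tilde O(n^{-1/3})$. We show that the optimal rate is $1/n$, up to logarithms. Given a Lipschitz family of HSIC kernels with $D$ parameters, we learn a kernel whose SNR is at least $1-\tilde O(D/(n\sigma^2))$ times that of any member of the family, where $\sigma^2$ is that member's asymptotic variance. We assume no convexity, curvature or variance floor. We prove that no procedure does better in $n$, $D$ or $\sigma$. We also show that any procedure returning a member of the family, or a mixture of members, can lose the square root of this fraction. The fast rate extends to the SNR of neural dependency statistics.

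## 1 Introduction

Whether a test detects dependence between $X$ and $Y$ from a reasonable number of samples depends heavily on how the two variables are represented. Tests based on the Hilbert–Schmidt Independence Criterion (HSIC; Gretton et al., 2005) encode the representation in a pair of kernels. Tests based on a neural dependency statistic (NDS) encode it in a real-valued critic $f(x,y)$. Xu et al. (2026) learn either object by maximizing an estimated power criterion on one part of the data, and run a permutation test on the other part. The leading term of the criterion is the SNR of the statistic.

Their Theorems 5.1 and 5.2 bound the estimation error uniformly over a family with $D$ parameters, Lipschitz constant $L$, and variances at least $s^2$. For HSIC the bound is
$$\tilde O_P\Big(\frac{1}{s^2n^{1/3}}\Big[\frac1s+L+\sqrt D\Big]\Big).\tag{1}$$
Twice this quantity bounds the *regret*, meaning the gap between the best SNR in the family and the SNR of the learned kernel.

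The exponent $1/3$ also appears in the two-sample analyses of Gretton et al. (2012) and Liu et al. (2020). The best rate we know of for such a criterion is due to Leman et al. (2026, Theorem 4.4). For a causal two-sample problem with the regularization held fixed, they obtain a sampling error of order $\sqrt{\log n/n}$.

We first sharpen (1) to $\tilde O(\sqrt{D/n}/s^2)$. This is as far as selection can go: we prove that every rule returning a kernel from the family, or a mixture of such kernels, has worst-case regret of order $n^{-1/2}$.

Our main contribution is a procedure that passes this barrier. It returns a rank-one kernel $\hat f(x,y)\hat f(x',y')$, of the kind considered by Xu et al. (2026, Section 4.2), and has regret $\tilde O(D/(ns^3))$. Measured as a fraction of the best SNR, the minimax regret for $D\le ns^2$ is as follows, up to logarithms.

| Permitted output | Relative regret |
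|---|---|
| A member of the family, or a mixture of members | $\sqrt{D/(ns^2)}$ |
| Any kernel on $\mathcal X\times\mathcal Y$ | $D/(ns^2)$ |

Our approach builds on two lines of work. In two-sample testing, Kübler et al. (2022a) expressed a kernel's SNR through its witness function, and Kübler et al. (2022b) related the SNR of a witness to a squared loss. We use analogues of both facts.

In regression, combining predictors attains a $1/n$ rate where selecting one cannot (Tsybakov, 2003; Audibert, 2008; Lecué and Mendelson, 2009). Our rule for choosing two candidates is modeled on $Q$-aggregation (Dai et al., 2012) and the midpoint estimator (Kanade et al., 2022). Rewarding diversity among kernels was also proposed, for a different statistic, by Zhou et al. (2025).

These ideas do not suffice here, as our lower bound for mixtures shows. Both the witness and the squared loss depend on the unknown distribution, and estimating them causes errors of order $n^{-1/2}$. The loss also lacks the orthogonality through which Foster and Syrgkanis (2023) make nuisance errors second order. We remove the first error with a single gradient step. We remove the second by adding a nonlinear correction to the midpoint of two critics.

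## 2 Signal-to-Noise Ratios of Critics and Kernels

Let $Z=(X,Y)\sim P$, with marginals $P_x,P_y$, and put $Q=P_x\otimes P_y$. We write $Pf=\int f\,dP$. Spaces are standard Borel, critics and kernels are bounded and measurable, and reproducing kernel Hilbert spaces (RKHSs) are separable. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants.

**Problem 2.1 (Learning a representation).** We are given $n\ge5$ independent draws from $P$, and either kernels $h_\theta((x,y),(x',y'))=k_\theta(x,x')l_\theta(y,y')$ or critics $f_\theta(x,y)$, indexed by $\theta\in\Theta$. We seek a kernel, or a critic, whose SNR is nearly as large as that of every member of the family.

We make the following assumptions.

- **(A)** $\Theta$ lies in a ball of radius $R$ in a normed space of dimension $D$.
- **(B)** The map $\theta\mapsto h_\theta$, or $\theta\mapsto f_\theta$, is $L$-Lipschitz in the supremum norm.
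- **(C)** $k_\theta(x,x)\le1$ and $l_\theta(y,y)\le1$, or $|f_\theta|\le1$.

After a rescaling, which changes no SNR, these are the assumptions of Xu et al. (2026). We use (A) and (B) only to obtain a $1/n$-net of the family in the supremum norm, consisting of $N\le(1+2RLn)^D$ of its members. Our upper bounds hold for any family satisfying (C) that has a finite such net. For $\delta\in(0,1)$, set
$$d=\log(Nn/\delta)\le D\log(1+2RLn)+\log(n/\delta).$$

### 2.1 Critics

A critic can be centered in two ways:
$$\bar f=f-Qf\quad\text{(single)},\qquad \bar f(x,y)=f(x,y)-P_yf(x,\cdot)-P_xf(\cdot,y)+Qf\quad\text{(double)}.$$
For either choice, define
$$T(f)=Pf-Qf=P\bar f,\qquad V(f)=\operatorname{Var}_P\bar f,\qquad U(f)=V(f)+T(f)^2,\qquad S(f)=\frac{T(f)}{\sqrt{V(f)}}.$$
In all SNRs, $0/0=0$, and a nonzero number divided by zero is infinite. With single centering, $S$ is the SNR of the NDS in Xu et al. (2026). Double centering is the version that arises from kernels.

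Consider the squared loss $\mathcal L(f)=P(1-\bar f)^2$. Since $\mathcal L(tf)=1-2tT(f)+t^2U(f)$, whenever $T(f)\ge0$ we have
$$\min_{t\ge0}\mathcal L(tf)=\frac1{1+S(f)^2}.\tag{2}$$
If $T(f)>0$, the minimizer is $t_*=T(f)/U(f)$.

### 2.2 Kernels

For any kernel $h$ on $\mathcal X\times\mathcal Y$, define the witness $w_h=\int h(\cdot,z)\,(P-Q)(dz)$ and the discrepancy $\eta(h)=T(w_h)\ge0$. For a product kernel, $\eta$ is the HSIC.

The unbiased estimator $\hat\eta$ is the $U$-statistic whose kernel $H$ is the symmetrization of
$$h(z_1,z_2)-2h\big(z_1,(x_2,y_3)\big)+h\big((x_1,y_3),(x_2,y_4)\big).$$
Its asymptotic variance is $\sigma^2(h)=16\operatorname{Var}G(Z)$, where $G(z)=\mathbb EH(z,Z_2,Z_3,Z_4)$. The criterion of Xu et al. (2026) is $J(h)=\eta(h)/\sigma(h)$. We abbreviate $\sigma_\theta=\sigma(h_\theta)$.

**Proposition 2.2.** With double centering, $\sigma^2(h)=4V(w_h)$ and $J(h)=S(w_h)/2$. In particular, $J(f\otimes f)=|S(f)|/2$.

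*Proof.* Differentiate $\eta$ at $u=0$ along the path $(1-u)P+u\delta_z$. The expression $\eta=P^{\otimes4}H$ gives $4(G(z)-\eta)$. The expression $\eta=(P-Q)^{\otimes2}h$ gives $2(\bar w_h(z)-\eta)$. Equate the two and take variances. For the last claim, the witness of $f\otimes f$ is $T(f)f$. ∎

## 3 Selecting by the Estimated Ratio

Let $G_i$ be the average of $H(Z_i,\cdot,\cdot,\cdot)$ over triples of distinct other sample points, and let $\hat\sigma^2$ be $16$ times the empirical variance of $G_1,\dots,G_n$. Xu et al. (2026) maximize $\hat J^\lambda=\hat\eta/\sqrt{\hat\sigma^2+\lambda}$.

For critics they use $J_{\rm NDS}=(T-z_\alpha\tau_0/\sqrt m)/\tau_1$. Here $\tau_1^2=\operatorname{Var}_Pf$, $\tau_0^2=\operatorname{Var}_Qf$, $m$ is the test size, and $z_\alpha$ is the upper $\alpha$-quantile of the standard normal. The estimate $\hat J^\lambda_{\rm NDS}$ substitutes the empirical distribution for $P$ and adds $\lambda$ to both variances.

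**Proposition 3.1 (Uniform convergence).** Let $0\le\lambda\le d/n$. With probability at least $1-\delta$, every $\theta$ with $\sigma_\theta\ge C\sqrt{d/n}$ satisfies
$$|\hat J^\lambda(h_\theta)-J(h_\theta)|\lesssim J(h_\theta)\sqrt{\frac d{n\sigma_\theta^2}}\lesssim\frac1{\sigma_\theta^2}\sqrt{\frac dn}.$$
For critics, with the same probability, $|\hat J_{\rm NDS}^\lambda-J_{\rm NDS}|\lesssim(1+|z_\alpha|)s^{-2}\sqrt{d/n}$ at every $\theta$ with $\tau_0,\tau_1\ge s\ge C\sqrt{d/n}$.

The proof is in Appendix C. It follows that if all $\sigma_\theta\ge s$, the maximizer of $\hat J^\lambda$ loses at most a fraction $C\sqrt{d/(ns^2)}$ of the best SNR. The next section squares this fraction.

## 4 Learning Representations at the Fast Rate

Divide the training sample into blocks $0,\dots,4$, each of size $n_0=\lfloor n/5\rfloor$. For kernels we use double centering. For critics either centering may be used.

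**Candidates.** Let $t$ range over the grid $\{i/\sqrt n:0\le i\le n\}$. For a critic family, the candidates are the functions $tf$ with $f$ in the net.

For a kernel $h=kl$ in the net, with RKHS $\mathcal H$, define
$$\Psi(x,y)=\big(k(x,\cdot)-\mathbb Ek(X,\cdot)\big)\otimes\big(l(y,\cdot)-\mathbb El(Y,\cdot)\big),\qquad\Sigma=P(\Psi\otimes\Psi).$$
Then $w_h=P\Psi$. Form $\hat\Psi,\hat w,\hat\Sigma$ by substituting the empirical distribution of block 0 for $P$. The candidates are
$$f_{h,t}=t\hat w+\tfrac1{16}\big(\hat w-t\hat\Sigma\hat w\big).\tag{3}$$
This is one gradient step on the empirical loss, starting from $t\hat w$. The error in $\hat w$ can be costly only when the gradient is large, and in that case the step recovers the cost.

In both settings we call the list of candidates $\mathcal F$, and give a candidate $f$ with scale $t$ the weight $b_f=1+4t$.

**Merging two candidates.** For $f,f'\in\mathcal F$, put
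$$b=\max(b_f,b_{f'}),\qquad r=1-\tfrac12(\bar f+\bar f'),\qquad g=\tfrac12(\bar f-\bar f').$$
The loss of the midpoint is below the average loss of $f$ and $f'$ by $Pg^2$. In regression, this gain pays for the noise in comparing $f$ with $f'$. Here the estimated marginals add further noise, which is governed by
$$\begin{aligned}
\varphi_1(x)&=(Pr)\,P_yg(x,\cdot),&\varphi_2(y)&=(Pr)\,P_xg(\cdot,y)&&\text{(single)},\\
\varphi_1(x)&=\mathbb E[r(X,Y)g(x,Y)],&\varphi_2(y)&=\mathbb E[r(X,Y)g(X,y)]&&\text{(double)}.
\end{aligned}\tag{4}$$
These functions involve $g$ outside the support of $P$, so $Pg^2$ does not control them. Writing $\varphi(x,y)=\varphi_1(x)+\varphi_2(y)$, we will show that moving from the midpoint in the direction $-g\varphi$ raises the gain to a constant multiple of
$$\Delta(f,f')=P\big[g^2+(\varphi_1^2+\varphi_2^2)/b^2\big].$$

To estimate these objects, let $\hat P_x$ be the empirical distribution of the $X$ values in block 1, and $\hat P_y$ that of the $Y$ values in block 2. Let $\hat P$ and $\check P$ be the empirical distributions of blocks 3 and 4. We then define:

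- $\tilde f$, by centering $f$ with $\hat P_x,\hat P_y$;
- $\hat r$ and $\hat g$, by using $\tilde f,\tilde f'$ in place of $\bar f,\bar f'$;
- $\hat\varphi=\hat\varphi_1+\hat\varphi_2$, by using $\hat r,\hat g,\hat P,\hat P_x,\hat P_y$ in (4).

Finally, set
$$\hat{\mathcal L}(f)=\hat P(1-\tilde f)^2,\qquad\hat\Delta(f,f')=\check P\big[\hat g^2+(\hat\varphi_1^2+\hat\varphi_2^2)/b^2\big],\qquad\varepsilon^2=\frac{\log(4|\mathcal F|/\delta)}{n_0}.$$
Note that $1/n\le\varepsilon^2\lesssim d/n$. The absolute constants $\kappa$ and $K$ below are fixed in Appendix A.

> **Algorithm 1: Learning a representation by merging**
>
> 1. Build $\mathcal F$ from block 0.
> 2. Choose $(f,f')\in\mathcal F^2$ to minimize
> $$\hat{\mathcal L}(f)+\hat{\mathcal L}(f')-\tfrac\kappa3\hat\Delta(f,f')+K\varepsilon^2(b_f^2+b_{f'}^2).\tag{5}$$
> 3. Return the critic $\hat f=M(f,f')$ and the kernel $\hat h=\hat f\otimes\hat f$, where
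> $$M(f,f')=\tfrac12(f+f')-\kappa b^{-2}\hat g\hat\varphi.$$

The output depends only on training data. A permutation test that uses it on held-out data therefore has finite-sample level control (Hemerik and Goeman, 2018).

**Time complexity.** Every quantity above is computed from finitely many kernel or critic evaluations, and the total cost is polynomial in $n$ and $N$. For a continuous family, $N$ can be exponential in $D$. As with guarantees for the global maximizer of $\hat J^\lambda$, our results concern statistical error only.

**Theoretical analysis.** Our main result compares $\hat h$ with all members of the family at once.

**Theorem 4.1 (Fast rate for kernels).** Assume (A)–(C). For every $P$, with probability at least $1-\delta$, all $\theta$ with $\sigma_\theta>0$ satisfy
$$J(\hat h)\ge\Big(1-\frac{Cd}{n\sigma_\theta^2}\Big)J(h_\theta).$$
On the same event, for every $s>0$,
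$$\sup_{\theta:\,\sigma_\theta\ge s}J(h_\theta)-J(\hat h)\lesssim\frac{D\log(1+2RLn)+\log(n/\delta)}{n\,s^3}.$$

The algorithm does not use $s$, and the family may contain kernels of zero variance. In contrast to (1), the Lipschitz constant enters only through a logarithm.

**Theorem 4.2 (Fast rate for critics).** Assume (A)–(C), and fix either centering. For every $P$, with probability at least $1-\delta$,
$$S(\hat f)\ge\Big(1-\frac{Cd}n\Big[\frac1{V(f_\theta)}+\frac1{S(f_\theta)^2}\Big]\Big)S(f_\theta)$$
for every $\theta$ at which both factors on the right are positive.

For the lower bounds, write $\operatorname{Reg}(h)=1-J(h)/\sup_\theta J(h_\theta)$.

**Theorem 4.3 (Lower bounds).** Let $n,D\ge1$ and $0<s\le1/140$. For each statement below there are a kernel family satisfying (A)–(C) with $R=1$ and $L\le12$, and a finite set $\mathcal P$ of distributions under which all $\sigma_\theta\ge s$, for which the statement holds.

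**(a)** Every rule that returns a mixture $\hat h=\int h_\theta\,\nu(d\theta)$, with $\nu$ a data-dependent probability measure, has
$$\max_{P\in\mathcal P}\mathbb E\operatorname{Reg}(\hat h)\ge c\min\Big\{1,\sqrt{\frac D{ns^2}}\Big\}.$$

**(b)** Every rule that returns a kernel $\hat h$ on $\mathcal X\times\mathcal Y$ has
$$\max_{P\in\mathcal P}\mathbb E\operatorname{Reg}(\hat h)\ge c\min\Big\{1,\frac D{ns^2}\Big\}.$$
In this example $\sup_\theta J(h_\theta)\asymp1/s$, and $\operatorname{Reg}(h)\ge0$ for every kernel $h$.

Taking $\delta=1/n$ in Proposition 3.1 and Theorem 4.1 gives the matching upper bounds in the table of Section 1. Part (b) also shows that the additive rate $D/(ns^3)$ is sharp for $D\le ns^2$. Appendices A and B prove Theorems 4.1 and 4.2, and Appendix D proves Theorem 4.3.

## 5 Discussion

**How much data should go to training?** Suppose $B$ samples are divided into $n$ for training and $m=B-n$ for testing. The leading term of the power approximation in Xu et al. (2026) is $\sqrt m\,J$. Evaluate our bound on $d$ at sample size $B$, and take $n=\lceil\sqrt{Bd}/s\rceil$, assuming $5\le n<B$. Since $\sqrt m\ge\sqrt B(1-n/B)$, Theorem 4.1 gives
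$$\sqrt m\,J(\hat h)\ge\big(\sqrt B-C\sqrt d/s\big)\sup_{\sigma_\theta\ge s}J(h_\theta).$$
Thus the deficit against an oracle that knows the best kernel and tests on all the data is $O(\sqrt{\log B})$. The same calculation gives order $B^{1/6}$ from a root-$n$ bound and $B^{1/4}$ from (1), up to logarithms.

**Which centering should a critic use?** Adding a function of $x$ and a function of $y$ to a critic shifts every permuted statistic by the same amount, so the permutation test is unchanged. The doubly centered SNR shares this invariance, while the singly centered one does not. This favors double centering when the threshold is set by permutation.

## 6 Conclusion and Future Work

The SNR of the best kernel in a Lipschitz family can be matched at rate $1/n$, with optimal dependence on dimension and variance up to logarithms. Doing so requires leaving the convex hull of the family.

Like the theorems they improve, our results concern the power criterion rather than finite-sample power itself. For critics, the fast rate covers the SNR, which is the limit of $J_{\rm NDS}$ as $m\to\infty$. With the threshold term included, we prove only the root-$n$ rate. We have not optimized constants or run experiments, and it remains to be seen whether gradient training can replace the search over a net.

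## A Oracle Inequality for the Merged Critic

### A.1 Preliminaries

Let $\bar\xi$ be the mean of $n_0$ independent copies of $\xi$. Each of the following holds with probability at least $1-2e^{-u}$.

- *Bernstein's inequality.* If $|\xi|\le a$, then $|\bar\xi-\mathbb E\xi|\le\sqrt{2u\,\mathbb E\xi^2/n_0}+2au/n_0$.
- *Pinelis's inequality* (1994, Theorem 3.5). If $\|\xi\|\le a$ in a separable Hilbert space, then $\|\bar\xi-\mathbb E\xi\|\le a\sqrt{8u/n_0}$.

In this appendix we condition on block 0 and assume $\varepsilon\le1$. The only property of the candidates we use is $b_f\ge\max(1,\|f\|_\infty)$.

Unmarked norms and inner products are those of $L^2(P)$, and a subscript $Q$ indicates $L^2(Q)$. The two norms agree on functions of a single variable.

For a pair $f,f'$ with midpoint $p$, we have $|g|,|\hat g|\le4b$, $|r|,|\hat r|\le5b$ and $|\varphi_i|,|\hat\varphi_i|\le20b^2$. Also $P_x\varphi_1=P_y\varphi_2=0$, so $\Delta=\|g\|^2+\|\varphi\|_Q^2/b^2$. Expanding squares gives
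$$\mathcal L(f)-\mathcal L(f')=-4\langle r,g\rangle,\qquad\tfrac12\big(\mathcal L(f)+\mathcal L(f')\big)=\mathcal L(p)+\|g\|^2.\tag{6}$$
By Jensen's inequality, every bounded $F$ satisfies
$$\|\bar F\|_{L^j(P)}\le\|F\|_{L^j(P)}+3\|F\|_{L^j(Q)},\qquad j=1,2.\tag{7}$$

Define
$$A_F(x)=(\hat P_y-P_y)\bar F(x,\cdot),\qquad B_F(y)=(\hat P_x-P_x)\bar F(\cdot,y),\qquad\mathcal E=(\hat P_x-P_x)\otimes(\hat P_y-P_y).$$
The function $F-\bar F$ is constant under single centering and additive under double centering. In either case the corresponding empirical centering annihilates it. Hence $\tilde F$ is also the empirical centering of $\bar F$, which gives
$$\bar F-\tilde F=\begin{cases}P_xA_F+P_yB_F+\mathcal E\bar F&\text{(single)},\\A_F+B_F-\mathcal E\bar F&\text{(double)}.\end{cases}\tag{8}$$

### A.2 Lemmas

The first lemma shows that $\varphi$ describes both a direction of descent and the effect of estimating the marginals.

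**Lemma A.1.** For every bounded $v(x,y)=v_1(x)+v_2(y)$,
$$\langle r,\overline{gv}\rangle=\langle r,gv\rangle-\langle\varphi,v\rangle_Q.\tag{9}$$
Moreover, with the sign that appears in (8),
$$\langle r,g-\hat g\rangle=\hat P_x\varphi_1+\hat P_y\varphi_2\pm(Pr)\,\mathcal Eg.\tag{10}$$

*Proof.* For (9), linearity and symmetry reduce us to $v=v_2(y)$. Then $\langle\varphi,v\rangle_Q=P_y(\varphi_2v_2)$.

With single centering, $gv-\overline{gv}=Q(gv_2)$, whose inner product with $r$ is $P_y(\varphi_2v_2)$.

With double centering, $P_xg(\cdot,y)=0$ for every $y$. Two of the three centering terms therefore vanish, leaving
$$(gv-\overline{gv})(x,y)=\int g(x,y')v_2(y')\,P_y(dy').$$
By Fubini's theorem, its inner product with $r$ is again $P_y(\varphi_2v_2)$.

For (10), apply (8) to $F=(f-f')/2$ and take the inner product with $r$. The terms containing $A_F$ and $B_F$ give $\hat P_y\varphi_2$ and $\hat P_x\varphi_1$, respectively. ∎

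**Lemma A.2 (Concentration).** With probability at least $1-\delta/2$, all pairs in $\mathcal F$ satisfy:

- **(a)** $\|\hat r-r\|+\|\hat g-g\|+\|\hat g-g\|_Q\lesssim b\varepsilon$;
- **(b)** $\|\hat\varphi_1-\varphi_1\|+\|\hat\varphi_2-\varphi_2\|\lesssim b^2\varepsilon$;
- **(c)** $|(\hat{\mathcal L}-\mathcal L)(f)-(\hat{\mathcal L}-\mathcal L)(f')|\lesssim b\varepsilon\sqrt\Delta+b^2\varepsilon^2$;
- **(d)** $\Delta/4-Cb^2\varepsilon^2\le\hat\Delta\le3\Delta+Cb^2\varepsilon^2$.

*Proof.* We apply the two inequalities of Section A.1 a bounded number of times per pair, with $u=Cn_0\varepsilon^2$. A union bound then gives the stated probability.

(a) Let $F=(f\pm f')/2$. Pinelis's inequality in $L^2(P_x)$ and $L^2(P_y)$ gives $\|A_F\|+\|B_F\|\lesssim b\varepsilon$. Since $\mathcal E\bar F=(\hat P_x-P_x)A_F$, Bernstein's inequality conditional on block 2 gives
$$|\mathcal E\bar F|\lesssim\varepsilon\|A_F\|+b\varepsilon^2\lesssim b\varepsilon^2.\tag{11}$$
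The claim follows from (8).

(b) By symmetry it suffices to treat $\varphi_2$. With double centering,
$$\hat\varphi_2(y)-\varphi_2(y)=(\hat P-P)\big[\hat r(Z)\hat g(X,y)\big]+P\big[(\hat r-r)(Z)\hat g(X,y)\big]+P\big[r(Z)(\hat g-g)(X,y)\big].$$
Take norms in $L^2(P_y)$. The first term is $O(b^2\varepsilon)$ by Pinelis's inequality conditional on blocks 1 and 2. By Jensen's inequality, the other two are at most $4b\|\hat r-r\|$ and $5b\|\hat g-g\|_Q$.

With single centering, $\hat\varphi_2$ is a product of two factors, each bounded by $5b$. The first has error $|\hat P\hat r-Pr|\lesssim b\varepsilon$, by conditional Bernstein and (a). The error of the second is $B_{(f-f')/2}$ plus the constant $\hat g-g$, and so has norm $O(b\varepsilon)$.

(c) By (6) and its empirical version, the quantity to bound is four times the absolute value of
$$\hat P(\hat r\hat g)-\langle r,g\rangle=(\hat P-P)(\hat r\hat g)+\langle\hat r-r,\hat g\rangle+\langle r,\hat g-g\rangle.$$
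Conditional Bernstein and (a) bound the first two terms by $Cb\varepsilon(\|g\|+b\varepsilon)$. For the third, combine (10), (11), and Bernstein's inequality for the mean-zero functions $\varphi_1,\varphi_2$. This gives the bound $C(\varepsilon\|\varphi\|_Q+b^2\varepsilon^2)$. Finally, $\|g\|\le\sqrt\Delta$ and $\|\varphi\|_Q\le b\sqrt\Delta$.

(d) Write $\hat\Delta=\check PW$, where $0\le W\lesssim b^2$ and $W$ is determined by the earlier blocks. Since $PW^2\lesssim b^2PW$, Bernstein's inequality gives $|\hat\Delta-PW|\le PW/2+Cb^2\varepsilon^2$. By (a), (b) and the triangle inequality, $|\sqrt{PW}-\sqrt\Delta|\lesssim b\varepsilon$. Hence $\Delta/2-Cb^2\varepsilon^2\le PW\le2\Delta+Cb^2\varepsilon^2$, and (d) follows. ∎

### A.3 Propositions

**Proposition A.3 (Gain from merging).** There is an absolute $\kappa>0$ such that, on the event of Lemma A.2, every pair satisfies
$$\mathcal L(M(f,f'))\le\tfrac12\big(\mathcal L(f)+\mathcal L(f')\big)-\kappa\Delta(f,f')+b^2\varepsilon^2.$$

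*Proof.* Put $\rho=\|\varphi\|_Q/b$ and $e=b\varepsilon$. By Lemma A.2(b), both $\|\hat\varphi\|$ and $\|\hat\varphi\|_Q$ are $O(b(\rho+e))$. So (7) gives
$$b^{-2}\big\|\overline{\hat g\hat\varphi}\big\|\lesssim\rho+e.$$

Applying (9) with $v=\hat\varphi$ gives
$$\langle r,\overline{\hat g\hat\varphi}\rangle=\langle r,g\hat\varphi\rangle-\langle\varphi,\hat\varphi\rangle_Q+\big\langle r,\overline{(\hat g-g)\hat\varphi}\big\rangle.$$
The first term is $O(b^2\|g\|(\rho+e))$ by Cauchy–Schwarz. For the second, Lemma A.2(b) gives $\langle\varphi,\hat\varphi\rangle_Q\ge b^2(\rho^2-Ce\rho)$. The third is $O(b^2e(\rho+e))$, by (7) with $j=1$, Cauchy–Schwarz, and Lemma A.2(a).

Now expand $\mathcal L(M)=\|r+\kappa b^{-2}\overline{\hat g\hat\varphi}\|^2$. For an absolute $C_1\ge1$ that does not depend on $\kappa$,
$$\mathcal L(M)-\mathcal L(p)\le-2\kappa\rho^2+C_1\kappa(\|g\|+e)(\rho+e)+C_1\kappa^2(\rho+e)^2.$$
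Take $\kappa=1/(4C_1^2)$. By Young's inequality, the right side is at most
$$-2\kappa\rho^2+\tfrac\kappa2(\rho+e)^2+\tfrac14(\|g\|+e)^2\le-\kappa\rho^2+\tfrac12\|g\|^2+e^2.$$
Combine this with (6), using $\Delta=\|g\|^2+\rho^2$ and $\kappa\le1/2$. ∎

### A.4 Main Result

**Theorem A.4.** For a sufficiently large absolute $K$, on the event of Lemma A.2,
$$\mathcal L(\hat f)\le\min_{f_*\in\mathcal F}\big\{\mathcal L(f_*)+Cb_{f_*}^2\varepsilon^2\big\}.$$

*Proof.* Let $(f,f')$ minimize (5), and fix $f_*\in\mathcal F$. The criterion is symmetric in its arguments. Compare its value at $(f,f')$ with its values at $(f,f_*)$ and $(f',f_*)$, and add the two inequalities:
$$\begin{aligned}\hat{\mathcal L}(f)+\hat{\mathcal L}(f')-2\hat{\mathcal L}(f_*)\le{}&\tfrac\kappa3\big[2\hat\Delta(f,f')-\hat\Delta(f,f_*)-\hat\Delta(f',f_*)\big]\\&+K\varepsilon^2\big(2b_{f_*}^2-b_f^2-b_{f'}^2\big).\end{aligned}$$
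Let $E=\varepsilon^2(b_f^2+b_{f'}^2+b_{f_*}^2)$. By Lemma A.2(d), the first term on the right is at most
$$2\kappa\Delta(f,f')-\tfrac\kappa{12}\big[\Delta(f,f_*)+\Delta(f',f_*)\big]+CE.$$
By Lemma A.2(c) and Young's inequality, replacing $\hat{\mathcal L}$ with $\mathcal L$ on the left costs at most $\frac\kappa{12}[\Delta(f,f_*)+\Delta(f',f_*)]+CE$. The bracketed terms cancel. So for a constant $C_2$ independent of $K$,
$$\tfrac12\big(\mathcal L(f)+\mathcal L(f')\big)-\kappa\Delta(f,f')\le\mathcal L(f_*)+C_2E+\tfrac K2\varepsilon^2\big(2b_{f_*}^2-b_f^2-b_{f'}^2\big).$$
Apply Proposition A.3, with $b^2\le b_f^2+b_{f'}^2$, and take $K=2C_2+2$. The terms in $b_f^2$ and $b_{f'}^2$ then cancel as well. ∎

## B Fast Rates for the SNR

### B.1 Preliminaries

Fix a product kernel satisfying (C), with witness $w$ and RKHS $\mathcal H$. For $f\in\mathcal H$ we have $\bar f(z)=\langle f,\Psi(z)\rangle_{\mathcal H}$, so
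$$\mathcal L(f)=1-2\langle f,w\rangle_{\mathcal H}+\langle f,\Sigma f\rangle_{\mathcal H}.$$
Both $\Psi$ and $\hat\Psi$ have norm at most $4$. Hence $\Sigma$ and $\hat\Sigma$ are positive operators of norm at most $16$. It follows that
$$T(w)=\eta=\|w\|_{\mathcal H}^2\le4,\qquad U(w)\le16\eta,\qquad\sigma\le8\sqrt\eta.\tag{12}$$
Since $f_{h,t}=t(I-\hat\Sigma/16)\hat w+\hat w/16$, we also have $\|f_{h,t}\|_\infty\le\|f_{h,t}\|_{\mathcal H}\le4t+1/4$. Thus the weights $b_f$ meet the requirement of Appendix A.

### B.2 Lemmas

**Lemma B.1.** With probability at least $1-8e^{-u}$,
$$\|\hat w-w\|_{\mathcal H}+\|\hat\Sigma-\Sigma\|_{\rm op}\lesssim\sqrt{u/n_0}.$$

*Proof.* Apply Pinelis's inequality to $k(X,\cdot)$, $l(Y,\cdot)$, $\Psi$, and $\Psi\otimes\Psi$, using the Hilbert–Schmidt norm for the last. The first two applications give $\sup_z\|\hat\Psi(z)-\Psi(z)\|_{\mathcal H}\lesssim\sqrt{u/n_0}$. Replacing $\Psi$ by $\hat\Psi$ in the last two averages therefore changes them by at most the same order. ∎

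**Lemma B.2 (From loss to SNR).** Let $f$ have $T,V>0$, and put $t_*=T/U$. If $\mathcal L(\hat f)\le V/U+xVt_*^2$ for some $0\le x<1$, then $S(\hat f)\ge(1-x)S(f)$.

*Proof.* Put $a=T^2/U$, so that $a\le\min\{1,S(f)^2\}$. The hypothesis reads $\mathcal L(\hat f)\le(1-a)(1+xa)<1$, which forces $T(\hat f)>0$. By (2),
$$S(\hat f)^2\ge\frac1{\mathcal L(\hat f)}-1\ge\frac{S(f)^2-xa}{1+xa}\ge\frac{1-x}{1+x}S(f)^2\ge(1-x)^2S(f)^2.\qquad∎$$

### B.3 Propositions

The next result is an inexact form of the standard inequality for a gradient step (see Beck and Teboulle, 2009, Lemma 2.3).

**Proposition B.3.** For every $t\ge0$,
$$\mathcal L(f_{h,t})\le\mathcal L(tw)+C(1+t)^2\big(\|\hat w-w\|_{\mathcal H}+\|\hat\Sigma-\Sigma\|_{\rm op}\big)^2.$$

*Proof.* All norms here are in $\mathcal H$. Put $a=w-t\Sigma\hat w$ and $\hat a=\hat w-t\hat\Sigma\hat w$, so that $f_{h,t}=t\hat w+\hat a/16$. Since $\|\Sigma\|_{\rm op}\le16$,
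$$\mathcal L(f_{h,t})\le\mathcal L(t\hat w)+\tfrac1{16}\big(\|\hat a\|^2-2\langle a,\hat a\rangle\big)=\mathcal L(t\hat w)-\tfrac1{16}\|a\|^2+\tfrac1{16}\|\hat a-a\|^2.$$
By convexity and Young's inequality,
$$\mathcal L(t\hat w)\le\mathcal L(tw)+2t\langle a,w-\hat w\rangle\le\mathcal L(tw)+\tfrac1{16}\|a\|^2+16t^2\|\hat w-w\|^2.$$
Add these, and use $\|\hat a-a\|\le\|\hat w-w\|+4t\|\hat\Sigma-\Sigma\|_{\rm op}$. ∎

### B.4 Main Results

*Proof of Theorems 4.1 and 4.2.* Let $f$ denote $w_{h_\theta}$ or $f_\theta$, and write $T,V,U,S,t_*$ for its associated quantities. We may assume $T,V>0$. In both settings $\|f\|_\infty\le2$, so $U\le64$. If $\varepsilon>1$, both theorems are trivial for large $C$, so assume $\varepsilon\le1$.

Work on the event of Lemma A.2. For kernels, also require that the errors in Lemma B.1 be $O(\varepsilon)$ throughout the net. By a union bound, both hold with probability at least $1-\delta$. Neither event depends on $\theta$.

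For a large constant $C_3\ge1$, put
$$x=C_3\varepsilon^2(1+1/t_*)^2/V.$$
We claim that $x<1$ implies $S(\hat f)\ge(1-x)S$.

If $x<1$, then $V\ge1/n$, so $t_*\le1/(2\sqrt V)\le\sqrt n$. Choose a grid point $t\in[t_*-n^{-1/2},t_*]$. Then $\mathcal L(tf)\le1$, and
$$\mathcal L(tf)=V/U+(t-t_*)^2U\le V/U+64/n.$$
Let $f^\circ$ be the witness, or the critic, of a net element within $1/n$ of the given member. Then $\|f-f^\circ\|_\infty\le2/n$, so
$$\sqrt{\mathcal L(tf^\circ)}\le\sqrt{\mathcal L(tf)}+8t/n.$$

For critics, $tf^\circ$ is itself a candidate. For kernels, Proposition B.3 supplies a candidate of scale $t$ with loss at most $\mathcal L(tf^\circ)+C(1+t)^2\varepsilon^2$. In either case Theorem A.4 gives, for large enough $C_3$,
$$\mathcal L(\hat f)\le V/U+C_3(1+t_*)^2\varepsilon^2=V/U+xVt_*^2.$$
Lemma B.2 proves the claim.

For kernels, (12) gives $t_*\ge1/16$, and $V=\sigma_\theta^2/4$. Hence $x\lesssim d/(n\sigma_\theta^2)$. The first bound of Theorem 4.1 follows from Proposition 2.2 when $x<1$, and from $J(\hat h)\ge0$ otherwise. The second bound follows because $J(h_\theta)\le4/\sigma_\theta$.

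For critics, $T$ and $V$ are bounded, so
$$\frac{(1+1/t_*)^2}V\le\frac2V+2\big(S^{-2}+2+S^2\big)\lesssim\frac1V+\frac1{S^2}.$$
This proves Theorem 4.2. ∎

## C Uniform Convergence

We use Hoeffding's (1963) inequality: a $U$-statistic of order $j$ with kernel bounded by $a$ is within $a\sqrt{2u/\lfloor n/j\rfloor}$ of its mean with probability at least $1-2e^{-u}$.

*Proof of Proposition 3.1.* Put $e=\sqrt{d/n}$. We may assume $e\le1$, since the claim is otherwise vacuous. All concentration bounds below use $u=Cd$, which permits a union bound over the net and the sample indices.

We first record a fact about a variable $\xi$ bounded by an absolute constant, with variance $v$. Bernstein's inequality puts the sample mean of $(\xi-\mathbb E\xi)^2$ within $C(e\sqrt v+e^2)$ of $v$. Its square root is therefore within $Ce$ of $\sqrt v$. The sample mean of $\xi$ is within $Ce$ of $\mathbb E\xi$, so the empirical standard deviation is also within $Ce$ of $\sqrt v$.

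Fix a kernel in the net. Hoeffding's inequality conditional on $Z_i$ gives $\max_i|G_i-G(Z_i)|\lesssim e$. The empirical standard deviation is 1-Lipschitz in the maximum norm, so the preceding fact gives
$$|\hat\sigma-\sigma|\lesssim e.$$
The $V$-statistic with kernel $H$ equals $\|\hat w\|_{\mathcal H}^2$, where $\hat w$ now uses all $n$ points. It differs from $\hat\eta$ by $O(1/n)$. Lemma B.1 then gives
$$|\hat\eta-\eta|\lesssim e\sqrt\eta+e^2.$$

Changing $h$ by $1/n$ in supremum norm changes each of $\eta,\hat\eta,\sigma,\hat\sigma$ by $O(1/n)$. Both bounds therefore extend to the whole family. Regularization changes $\hat\sigma$ by at most $\sqrt\lambda\le e$. By (12), when $\sigma\ge Ce$, the numerator and denominator of $\hat J^\lambda$ both have relative error $O(e/\sigma)$. This proves the claim for kernels.

For critics, the fact above gives $|\hat\tau_1-\tau_1|\lesssim e$. The empirical versions of $Pf$, $Qf$ and $Qf^2$ are within $O(1/n)$ of unbiased $U$-statistics of order at most two. Hence $|\hat T-T|\lesssim e$ and $|\hat\tau_0-\tau_0|\lesssim e/s$. The net and the regularization are handled as before. The numerator of $J_{\rm NDS}$ is thus bounded by $2+|z_\alpha|$ and has error $O((1+|z_\alpha|)e/s)$. The denominator is at least $s$ and has error $O(e)$. The claim follows. ∎

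## D Lower Bounds

### D.1 Preliminaries

Both constructions are indexed by $\omega\in\{\pm1\}^D$, drawn uniformly at random, and use the maximum norm on $\Theta$. We write $\operatorname{av}_j$ for the average over $j\in[D]$.

**Lemma D.1 (Assouad's method).** Suppose $\chi^2(P_\omega\|P_{\omega'})\le1/(2n)$ whenever $\omega,\omega'$ differ in one coordinate. Then every statistic $\hat\omega\in[-1,1]^D$ of $n$ samples satisfies $\mathbb E\operatorname{av}_j\hat\omega_j\omega_j\le1/2$.

*Proof.* By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, neighboring $n$-sample distributions have total variation at most $1/2$. Conditional on the other coordinates, this distance bounds $\mathbb E\hat\omega_j\omega_j$. ∎

### D.2 Mixtures

*Proof of Theorem 4.3(a).* Put $\beta=5s\le1/4$ and $\tau=c_0\min\{1,\sqrt{D/(n\beta^2)}\}$, where $c_0\le1/4$ is a small constant.

Let $X=(x_1,x_2,x_3,j)$ be uniform on $\{\pm1\}^3\times[D]$, and let $Y\in\{\pm1\}$ satisfy
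$$\mathbb E_\omega[Y\mid X]=\beta(x_1+\tau\omega_jx_3).$$
Neighboring distributions have $\chi^2\le8\beta^2\tau^2/D\le1/(2n)$.

For $\theta\in[-1,1]^D$, take $l(y,y')=yy'$ and
$$k_\theta(x,x')=\tfrac18\big[(x_1+x_2)(x_1'+x_2')+(x_2+\theta_jx_3)(x_2'+\theta_{j'}x_3')\big].$$
Assumptions (A)–(C) hold with $R=L=1$.

For a mixing measure $\nu$, define
$$a_\theta=\operatorname{av}_j\theta_j\omega_j,\qquad a=\int a_\theta\,d\nu,\qquad\gamma_j=\int a_\theta\theta_j\,d\nu.$$
All of these lie in $[-1,1]$. The witness of the mixture is
$$w=\tfrac{\beta y}8\big[x_1+(1+\tau a)x_2+\tau\gamma_jx_3\big].$$
It is already doubly centered, and
$$T(w)=\tfrac{\beta^2}8\big(1+\tau^2\operatorname{av}_j\gamma_j\omega_j\big),\qquad U(w)=\tfrac{\beta^2}{64}\big(1+(1+\tau a)^2+\tau^2\operatorname{av}_j\gamma_j^2\big).$$
In particular $\sigma^2=4(U-T^2)\ge4(\beta^2/64-\beta^4/16)\ge3\beta^2/64\ge s^2$.

By Proposition 2.2, uniformly in $\nu$ and $\omega$,
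$$\frac{\beta^2}{4J^2}=\beta^2\Big(\frac U{T^2}-1\Big)=2-\beta^2+2\tau a+O(\tau^2).$$
The member $\theta=-\omega$ has $a=-1$. Comparing with it gives
$$\operatorname{Reg}(\hat h)\ge\tau(1+a)/2-C\tau^2.$$
Lemma D.1 with $\hat\omega=-\int\theta\,d\nu$ gives $\mathbb Ea\ge-1/2$. The expected regret is therefore at least $\tau/4-C\tau^2$, which is at least $\tau/8$ for small $c_0$. ∎

### D.3 Arbitrary Kernels

A kernel's witness depends on $P-Q$, so an unrestricted kernel could adapt to the distribution without learning it. To rule this out, we vary $P$ while holding $P-Q$ fixed.

*Proof of Theorem 4.3(b).*

**Distributions.** Put $q=196s^2\le1/100$ and $\tau^2=\min\{1/4,D/(48nq)\}$. For $|\zeta|\le1/2$, let
$$(p_1,p_2,p_3)(\zeta)=(1-3q,\ q,\ 2q)+q\zeta\,(1,1,1).$$
Take $\mathcal Y=\{1,2,3\}$ and $\mathcal X=[D]\times\{\pm1\}\times\mathfrak S_3$, where $\mathfrak S_3$ is the group of permutations of $\mathcal Y$. Define
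$$P_\omega\big((j,e,\pi),\pi(i)\big)=\frac{p_i(e\tau\omega_j)}{12D}.$$
Then $P_y$ is uniform, and $P_x$ does not depend on $\pi$. At the displayed point, $P_\omega-Q_\omega$ has mass $(p_i(0)-1/3)/(12D)$, which does not depend on $\omega$.

Every point has probability at least $q/(24D)$. Neighboring distributions differ at $36$ points, by $q\tau/(6D)$ at each. Hence $\chi^2\le24q\tau^2/D\le1/(2n)$.

**The optimal critic.** Let $\ell(\zeta)=3/\sum_ip_i(\zeta)^{-1}$ and $\rho_i=\ell/p_i$. Then $q\le\ell\le3q$ and $\sum_i\rho_i=3$. For $\theta\in[-1/2,1/2]^D$, define
$$f_\theta\big((j,e,\pi),\pi(i)\big)=1-\rho_i(e\theta_j).$$
This function sums to zero over $y$ for fixed $x$, and over $\pi$ for fixed $(j,e,y)$. It is therefore doubly centered under every $P_\omega$.

Write $f_*=f_{\tau\omega}$. The product $P_\omega(x,y)(1-f_*(x,y))$ does not depend on $y$. So $1-f_*$ is orthogonal in $L^2(P_\omega)$ to every doubly centered function, and every critic $f$ satisfies
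$$\mathcal L(f)=\mathcal L_*+\|\bar f-f_*\|^2.\tag{13}$$
Here $\mathcal L_*=\mathcal L(f_*)$ is an average of values of $3\ell$, so it lies in $[3q,9q]$.

**The kernel family.** Take $l(y,y')=\mathbf 1\{y=y'\}$ and
$$k_\theta(x,x')=\tfrac16\sum_yf_\theta(x,y)f_\theta(x',y).$$
Since $\sum_i(1-\rho_i)^2\le6$, assumption (C) holds. Each logarithmic derivative $p_i'/p_i$ lies in $[0,2]$, so $|\rho_i'|\le6$. Together with $|f_\theta|\le2$, this gives (B) with $L=12$.

Consider the $3\times3$ matrix with entries $\sum_xf_\theta(x,y)(P_\omega-Q_\omega)(x,y')$. It is invariant under simultaneous permutations of its rows and columns, has zero row sums, and has trace $T(f_\theta)$. It therefore equals $\frac12T(f_\theta)(I-\frac13\mathbf 1\mathbf 1^\top)$, which gives
$$w_{h_\theta}=T(f_\theta)f_\theta/12.$$

All ratios $p_i(\zeta)/p_i(\zeta')$ are at most $3$, so $\sum_ip_i(\zeta)\rho_i(\zeta')\le27q$. Hence $T(f_\theta)\ge1-27q\ge1/2$. By (2) and (13), $V(f_\theta)\ge\mathcal L_*U(f_\theta)\ge3q/4$. It follows that
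$$\sigma_\theta=\tfrac16T(f_\theta)\sqrt{V(f_\theta)}\ge\sqrt q/14=s.$$
Also by (2) and (13), $h_{\tau\omega}$ maximizes $J$ over all kernels. Its value $J_*$ satisfies $4J_*^2=1/\mathcal L_*-1\asymp s^{-2}$.

**Reduction to estimating $\omega$.** Let $w$ be the witness of the returned kernel $\hat h$. Since $P_\omega-Q_\omega$ is fixed, $w$ is a statistic. Define
$$\Lambda_j(f)=\sum_{e,\pi}e\Big[f\big((j,e,\pi),\pi(2)\big)-f\big((j,e,\pi),\pi(3)\big)\Big].$$
This functional annihilates additive functions, so $\Lambda_j(\bar w)=\Lambda_j(w)$. Let $\hat\omega_j\in\{\pm1\}$ be the sign of $\Lambda_j(w)$, with ties broken arbitrarily.

Direct calculation gives
$$(\rho_2-\rho_3)(\zeta)=\frac3{3+2\zeta+q(1+\zeta)(2+\zeta)/p_1(\zeta)}.$$
The denominator is at most $5$ and has derivative at least $2$. Thus $\rho_2-\rho_3$ decreases by at least $\tau/3$ between $-\tau$ and $\tau$, which gives $\omega_j\Lambda_j(f_*)\ge2\tau$.

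If $\hat\omega_j\ne\omega_j$, then $|\Lambda_j(t\bar w-f_*)|\ge2\tau$ for every $t\ge0$. By Cauchy–Schwarz, the $24$ points appearing in $\Lambda_j$ then contribute at least $q\tau^2/(144D)$ to $\|t\bar w-f_*\|^2$. These sets of points are disjoint for different $j$.

Let $\xi=\frac{\tau^2}{1296}\operatorname{av}_j\mathbf 1\{\hat\omega_j\ne\omega_j\}\le1$. Using (2), (13) and $\mathcal L_*\le9q$,
$$\frac1{1+4J(\hat h)^2}=\min_{t\ge0}\mathcal L(tw)\ge(1+\xi)\mathcal L_*.$$
Hence $J(\hat h)^2\le J_*^2/(1+\xi)$, and so $\operatorname{Reg}(\hat h)\ge\xi/4$. By Lemma D.1, the expected fraction of wrong signs is at least $1/4$. Therefore
$$\mathbb E\operatorname{Reg}(\hat h)\gtrsim\tau^2\gtrsim\min\{1,D/(ns^2)\}.\qquad∎$$
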